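# Interior bundle algorithms with additive subgradient and barrier complexity for nonsmooth convex symmetric cone programming

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We minimize a convex function, given by a first-order oracle, over a compact set defined by a symmetric cone constraint of rank $\nu$, or more generally endowed with a $\nu$-self-concordant barrier. We show that the costs of the objective and of the constraints can be made to add rather than multiply. Started near the analytic centre, our algorithms call the oracle only at strictly feasible points. They access the constraints only through $O(\sqrt\nu L)$ evaluations of the gradient and Hessian of the barrier, where $L$ is logarithmic in $1/\varepsilon$ and in the problem parameters. Up to an additive term of the same order, accuracy $\varepsilon$ takes $O(nL)$ oracle calls for a bounded convex function of $n$ variables. It takes $O((MR^{1+\alpha}/\varepsilon)^{2/(1+3\alpha)})$ calls when the subgradients are $\alpha$-Hölder with constant $M$, $0\le\alpha\le1$, and a bound $R$ on the distance to a solution is known. The case $\alpha=0$ extends, in expectation, to stochastic subgradients. The subproblems do not involve the cone and are assumed to be solved exactly.

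**KEYWORDS** Symmetric cone programming; bundle methods; variable metric; self-concordant barrier; oracle complexity

## 1. Introduction

Let $\mathcal K$ be the cone of squares of a Euclidean Jordan algebra $\mathbb V$ of rank $\nu$. We study the problem

$$\text{(SCP)}\qquad f_*=\min_{x\in\mathcal F}f(x),\qquad \mathcal F=\{x\in\mathbb R^n: w(x)=\mathbb Ax+b\in\mathcal K\},$$

where $f$ is convex and possibly nonsmooth. An interior method for SCP has two expensive operations. An *oracle call* returns the value and a subgradient of $f$. A *barrier call* returns the gradient and the Hessian of $\Phi(x)=-\ln\det w(x)$.

Alvarez and López [1] proposed a bundle method that uses this Hessian as a variable metric. Its trial points are strictly feasible, its subproblems have no cone constraint, and its null steps call the oracle without recomputing the metric. Their analysis is asymptotic, but their design raises a quantitative question: how many metrics and how many subgradients are needed together?

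Each count is well understood separately. For a linear objective, $O(\sqrt\nu\ln(\nu/\varepsilon))$ barrier calls give relative accuracy $\varepsilon$ [2]. When operations on $\mathcal F$ are free, the optimal number of oracle calls is of order $n\ln(1/\varepsilon)$ at high accuracy, and of order $\varepsilon^{-2}$ for Lipschitz functions in large dimension [3]. Descent and null steps of the Euclidean bundle method are counted in [4].

The known methods give up one bound to obtain the other. The proximal path-following schemes of Tran-Dinh, Kyrillidis and Cevher [5,6] keep the interior-point count for general convex $f$, but every step requires a proximal point of $f$. Computing each one by cutting planes takes about $n\sqrt\nu$ oracle calls in total, up to logarithms. Cutting-plane methods applied directly, such as [7], consult the constraints at each of their $O(n\ln(1/\varepsilon))$ iterations. Barrier subgradient and mirror descent methods [8,9] use the barrier at every iteration.

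Several works reduce the number of operations on the constraints. Thekumparampil et al. [10] obtain $O(\varepsilon^{-2})$ oracle calls with $O(\varepsilon^{-1})$ projections. Gatmiry and Mhammedi [11] invert the barrier Hessian in a vanishing fraction of the rounds, but use its gradient in all of them. Dong et al. [12] combine cutting planes with interior-point ideas to save oracle calls for decomposable objectives.

We prove that the two bounds can be attained together. We assume that $\mathcal F$ is compact, that the starting point $x^0$ is near its analytic centre, and that subproblems are solved exactly. In the table, $R$ is a known bound on the distance from $x^0$ to a solution, and $g^0$ is the subgradient returned at $x^0$.

| Objective | Oracle calls | Barrier calls | $L$ |
|---|---|---|---|
| $\alpha$-Hölder subgradients, constant $M$ (Theorem 4.2) | $O\big((MR^{1+\alpha}/\varepsilon)^{2/(1+3\alpha)}+\sqrt\nu L\big)$ | $O(\sqrt\nu L)$ | $\ln(2+R\lVert g^0\rVert/\varepsilon)$ |
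| Variation $W$ on $\mathcal F$ (Theorem 5.2) | $O(nL+\sqrt\nu L)$ | $O(\sqrt\nu L)$ | $\ln(10\nu W/\varepsilon)$ |
| Stochastic subgradients, second moment $G^2$ (Theorem 5.3, in expectation) | $O(G^2R^2/\varepsilon^2+\sqrt\nu L)$ | $O(\sqrt\nu L)$ | $\ln(4GR/\varepsilon)$ |

The whole run therefore needs the same order of barrier calls as path following needs for one linear objective. To our knowledge, none of these three pairs of bounds was known, even for polytopes. The proofs apply to every self-concordant barrier.

The idea is to let the minimizer $z$ of the model be infeasible. We impose the barrier only at the point $x+h(z-x)$, where $x$ is the current iterate and $h$ is of order $\nu^{-1/2}$. A single lower bound then rises with each new cut, and rises by order $\sqrt\nu$ with each barrier call. No subproblem involving $f$ itself has to be solved accurately.

Several ingredients are borrowed. Evaluation at contracted points appears in [13,14], and the weighted logarithm of the objective gap is Renegar's [15]. Bundle-level methods that adapt to smoothness are due to Lan [16], and inscribed ellipsoids come from [7]. The new ingredient is the procedure of Section 3 with its potential.

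Section 2 collects facts on barriers, and Section 3 describes the metric update. Section 4 treats the bundle algorithm, and Section 5 gives two variants. Section 6 discusses sharpness, and Section 7 concludes.

**Notation.** The Euclidean norm is $\|\cdot\|$, and $\mathcal F^0$ is the interior of $\mathcal F$. The oracle returns $g(y)\in\partial f(y)$, and $\breve f_y=f(y)+\langle g(y),\cdot-y\rangle$ is the corresponding linearization.

## 2. Preliminaries on self-concordant barriers

Let $\mathcal F\subset\mathbb R^n$ be compact and convex, with $\mathcal F^0\ne\emptyset$. For a convex $C^3$ function $\Phi$ on $\mathcal F^0$ with positive definite Hessian $H$, write

$$\|u\|_c=\langle H(c)u,u\rangle^{1/2},\qquad \|p\|_c^*=\langle H(c)^{-1}p,p\rangle^{1/2}.$$

The function $\Phi$ is a *$\nu$-self-concordant barrier* if it tends to $+\infty$ at the boundary and satisfies $|D^3\Phi(c)[u,u,u]|\le2\|u\|_c^3$ and $\|\nabla\Phi(c)\|_c^*\le\sqrt\nu$. Then $\nu\ge1$. We set $\Phi=+\infty$ outside $\mathcal F^0$.

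**Example 2.1:** In SCP, suppose that $\mathcal F$ is bounded and that $w(x)\in\operatorname{int}\mathcal K$ for some $x$. Then $-\ln\det w(x)$ is a barrier whose parameter is the rank of $\mathbb V$ [2,17]. For the trace inner product, $H(x)=\mathbb A^\top\mathcal Q_{w(x)}^{-1}\mathbb A$, where $\mathcal Q$ is the quadratic representation. This is the metric of [1].

The following properties are standard; see [2, Ch. 2] and [18, Ch. 4].

**Proposition 2.1:** *Let $c\in\mathcal F^0$, $\rho=\|u\|_c$ and $\beta=\Phi(c+u)-\Phi(c)-\langle\nabla\Phi(c),u\rangle$.*

(a) *We have $\beta\ge\rho-\ln(1+\rho)$.*

(b) *If $\rho<1$, then $c+u\in\mathcal F^0$, $\beta\le-\rho-\ln(1-\rho)$, and*
$$\|\nabla\Phi(c+u)-\nabla\Phi(c)-H(c)u\|_{c+u}^*\le\rho^2/(1-\rho)^2.$$

(c) *If $y\in\mathcal F$ and $0<\theta\le1$, then $\Phi(\theta c+(1-\theta)y)\le\Phi(c)+\nu\ln(1/\theta)$.*

The following assumptions hold throughout.

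- **(A1)** $\mathcal F$ is as above, and $\Phi$ is a barrier for it with known parameter $\nu$.
- **(A2)** $f$ is closed, proper and convex, and finite on $\mathcal F$. We denote a solution by $x^*$.
- **(A3)** A point $x^0\in\mathcal F^0$ with $\|\nabla\Phi(x^0)\|_{x^0}^*\le1/20$ is given.

**Remark 1:** An unbounded SCP can be intersected with a ball that contains a solution in its interior, which adds $2$ to the rank. Assumption (A3) can be met without oracle calls. If $\bar x-\theta(\mathcal F-\bar x)\subset\mathcal F$ with $0<\theta\le1$, the usual centring phase started at $\bar x$ finds $x^0$ with $O(\sqrt\nu\ln(2\nu/\theta))$ barrier calls [2, Ch. 3].

**Lemma 2.2:** *We have $\{y:\|y-x^0\|_{x^0}\le1\}\subset\mathcal F\subset D:=\{y:\|y-x^0\|_{x^0}\le4\nu\}$.*

**Proof:** The first inclusion follows from Proposition 2.1(b). For $y\in\mathcal F$, put $\rho=\frac12\|y-x^0\|_{x^0}$. Parts (a) and (c), applied to the midpoint of $x^0$ and $y$, give $\frac{19}{20}\rho-\ln(1+\rho)\le\nu\ln2$. Since $\ln(1+\rho)\le\rho/2+1/5$, we get $\rho\le2\nu$. □

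## 3. Updating the variable metric

### 3.1. Procedure METRIC

Fix
$$h=\frac1{4\sqrt\nu},\qquad\kappa=\frac{1-h}{h}.$$
For $c\in\mathcal F^0$ and $u\in\mathbb R^n$, define

$$\begin{aligned}q_c(y)&=\Phi(c)+\langle\nabla\Phi(c),y-c\rangle+\tfrac14\|y-c\|_c^2,\\ \ell_{c,u}(y)&=\Phi(c)+\langle\nabla\Phi(c)+H(c)u,y-c\rangle-\|u\|_c^2.\end{aligned}$$

We have $q_c(y)-\ell_{c,u}(y)=\|\frac12(y-c)-u\|_c^2$, so $\ell_{c,u}$ is the tangent of $q_c$ at $c+2u$. The model $q_c$ deliberately has half the curvature of $\Phi$ at $c$.

Our algorithms maintain four objects:

- an iterate $x\in\mathcal F^0$;
- the point $c\in\mathcal F^0$ of the last barrier call;
- a vector $u$ with $\|u\|_c\le1/10$;
- a closed proper convex function $\psi$ that stores the information on $f$, and that is strongly convex or has bounded domain.

We write $\ell=\ell_{c,u}$. Initially, $x=c=x^0$ and $u=-H(x^0)^{-1}\nabla\Phi(x^0)$. The following procedure changes only $c$ and $u$.

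**Procedure METRIC**

**Step 1:** Compute
$$z\in\operatorname*{argmin}_{z'}\big\{\psi(z')+h^{-1}q_c(x+h(z'-x))\big\},\tag{1}$$
and set $v=\frac12(x+h(z-x)-c)$.

**Step 2:** If $\|v\|_c\le1/10$, replace $u$ by $v$ and return $z$.

**Step 3:** Choose $\bar u$ on the segment $[u,v]$ with $\|\bar u\|_c=1/10$. Make a barrier call at $c^+=c+\bar u$, and set
$$u^+=H(c^+)^{-1}\big(\nabla\Phi(c)+H(c)\bar u-\nabla\Phi(c^+)\big).$$
Replace $(c,u)$ by $(c^+,u^+)$ and go to Step 1.

### 3.2. Strict feasibility and the potential

**Lemma 3.1:**

(i) *If $\|u\|_c\le1/10$, then $\ell_{c,u}\le\Phi$, $c+2u\in\mathcal F^0$, and $(\Phi-\ell_{c,u})(c+2u)\le1/40$.*

(ii) *In Step 3, $\|u^+\|_{c^+}\le1/81$, and $\ell_{c^+,u^+}-\ell_{c,\bar u}$ is a constant not smaller than $1/250$.*

**Proof:** (i) Let $a=\|u\|_c$ and $\rho=\|y-c\|_c$. Proposition 2.1(a) and minimization over $\rho$ give
$$(\Phi-\ell_{c,u})(y)\ge(1-a)\rho-\ln(1+\rho)+a^2\ge a+\ln(1-a)+a^2\ge0.$$
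At $c+2u$, the function $\ell_{c,u}$ agrees with $q_c$. By Proposition 2.1(b), this point is interior and the error there is at most $-\frac15-\ln\frac45<\frac1{40}$.

(ii) The bound on $u^+$ is Proposition 2.1(b) with $\rho=1/10$. The two affine functions have the same slope by construction. Their difference at $c^+$ is
$$\Phi(c^+)-\Phi(c)-\langle\nabla\Phi(c),\bar u\rangle-\|u^+\|_{c^+}^2\ge\tfrac1{10}-\ln\tfrac{11}{10}-\tfrac1{81^2}>\tfrac1{250}.\qquad\square$$

Define the *potential*

$$\begin{aligned}V&=\min(\psi+\ell)-\kappa\,(\Phi-\ell)(x)\\&=\min_{z'}\big\{\psi(z')+h^{-1}\ell(x+h(z'-x))\big\}-\kappa\Phi(x).\end{aligned}\tag{2}$$

It is finite, and Lemma 3.1(i) gives

$$V\le\inf(\psi+\Phi).\tag{3}$$

Initially $\ell$ is the constant $\Phi(x^0)-\|u\|_{x^0}^2$, with $\|u\|_{x^0}\le1/20$. Hence the initial potential satisfies

$$V_0\ge\min\psi+\Phi(x^0)-\nu/100.\tag{4}$$

**Proposition 3.2:** *METRIC never decreases $V$, and each barrier call increases it by at least $\sqrt\nu/63$. The procedure terminates if $\inf(\psi+\Phi)<+\infty$. On return, $z$ minimizes $\psi+\ell$.*

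**Proof:** Fix $\psi$, $x$ and $c$, and regard the second expression in (2) as a function $V(u)$. It is an infimum of concave functions of $u$, so it is concave. Let $m$ be the optimal value of (1). Since $\ell_{c,u}\le q_c$, we have $V(u)\le m-\kappa\Phi(x)$ for every $u$.

By the optimality condition of (1), the point $z$ remains a minimizer when $q_c$ is replaced by its tangent at $x+h(z-x)=c+2v$. Thus $z$ minimizes $\psi+\ell_{c,v}$, and $V(v)=m-\kappa\Phi(x)$. So $v$ maximizes $V(\cdot)$, and replacing $u$ by any point of $[u,v]$ does not decrease $V$.

Passing from $(c,\bar u)$ to $(c^+,u^+)$ adds a constant of at least $1/250$ to $\ell$. It therefore adds at least $1/(250h)\ge\sqrt\nu/63$ to $V$. Termination follows from (3). □

**Proposition 3.3:** *Suppose that METRIC has just returned $z$. Let $y=x+\eta(z-x)$ with $0<\eta\le h$. Then the following hold:*

(i) *$y\in\mathcal F^0$.*

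(ii) *Replacing $x$ by $y$ decreases the term $-\kappa(\Phi-\ell)(x)$ of $V$ by at most $\frac25\nu\eta$.*

(iii) *$\Phi(y)\le(1-\eta)\Phi(x)+\eta\,(V-\psi(z))+\frac1{10}\nu\eta$.*

**Proof:** With $\theta=\eta/h\le1$, we have $y=(1-\theta)x+\theta(c+2u)$, which proves (i). The function $d=\Phi-\ell$ is convex and nonnegative, so Lemma 3.1(i) gives
$$d(y)\le(1-\theta)d(x)+\theta/40.$$
Part (ii) follows because $\kappa\theta/40\le\eta/(40h^2)=\frac25\nu\eta$.

Now add $\ell(y)=(1-\eta)\ell(x)+\eta\ell(z)$ to the last display, and use $\theta-\eta=\eta\kappa$. This gives
$$\Phi(y)\le(1-\eta)\Phi(x)+\eta\big(\ell(z)-\kappa d(x)\big)+\theta/40.$$
Here $\ell(z)-\kappa d(x)=V-\psi(z)$ by Proposition 3.2, and $\theta/40\le\nu\eta/10$. □

## 4. Interior proximal bundle algorithm

Let $R>0$ satisfy $\|x^0-x^*\|\le R$. In this section we assume that, for some $M\ge0$ and $\alpha\in[0,1]$,

$$f(y')\le\breve f_y(y')+M\|y'-y\|^{1+\alpha}\qquad\text{for all }y,y'\in\mathcal F^0.\tag{5}$$

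A $G$-Lipschitz convex function satisfies (5) with $\alpha=0$ and $M=2G$. The algorithm uses neither $M$ nor $\alpha$.

We keep a level $U>f(x)$ and a model $\varphi$, which is a maximum of finitely many affine minorants of $f$. They define

$$\psi(z)=\frac{\nu}{2R^2}\|z-x^0\|^2-\nu\ln(U-\varphi(z)).\tag{6}$$

When METRIC returns $z$, Proposition 3.2 gives $\tilde g\in\partial\varphi(z)$ such that
$$\frac{\nu\,\tilde g}{U-\varphi(z)}+\frac\nu{R^2}(z-x^0)+\nabla\ell=0.$$
The *aggregate linearization* is $\tilde f=\varphi(z)+\langle\tilde g,\cdot-z\rangle$. It is a minorant of $f$.

**Algorithm IPBA**

**Step 0:** Initialize $x,c,u$ as in Section 3.1. Set $g^0=g(x^0)$, $\varphi=\breve f_{x^0}$, $U=f(x^0)+R\|g^0\|$ and $J=\lceil4\sqrt\nu\rceil$. Begin a *round*.

**Step 1:** Set $s=U-f(x)$. If $104\,s\le\varepsilon$, stop.

**Step 2:** Obtain $z$ from METRIC. Set $t=\varphi(z)$, $\eta=1/J$ and $y=x+\eta(z-x)$. Call the oracle at $y$.

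**Step 3:** Replace $\varphi$ by any model $\varphi^+\ge\max\{\tilde f,\breve f_y\}$.

**Step 4 (Descent test):** If
$$f(y)\le(1-\eta)f(x)+\eta\,(t+s/2),\tag{7}$$
make a *serious step*: replace $x$ by $y$, and $U$ by $U-\eta(U-f(y))$. Otherwise make a *null step*: keep $x$ and $U$.

**Step 5:** If the round contains $J$ steps, end it, double $J$ when fewer than $J/4$ of them were serious, and begin a new round. Go to Step 1.

**Remark 2:** Write the quadratic part of (1) as $\frac12\langle Cz,z\rangle+\langle p,z\rangle$, up to a constant, and let $\varphi=\max_j\{b_j+\langle g_j,\cdot\rangle\}$. Then $z=-C^{-1}(p+\sum_j\lambda_jg_j)$, where $\lambda\ge0$ maximizes
$$\nu\ln\sum_j\lambda_j+\sum_j\lambda_j(b_j-U)-\tfrac12\Big\|C^{-1/2}\Big(p+\sum_j\lambda_jg_j\Big)\Big\|^2.$$
Two pieces suffice in Step 3. The matrix $C=\nu R^{-2}I+\frac h2H(c)$ changes only at barrier calls, so these calls also count the $n\times n$ factorizations.

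### 4.1. Complexity of IPBA

If $g^0=0$, the algorithm stops at the solution $x^0$. Assume that $g^0\ne0$, and put

$$P(x')=\Phi(x')+\frac\nu{2R^2}\|x'-x^0\|^2-\nu\ln(U-f(x')),$$

$$\Gamma=P(x)-V,\qquad\Delta=U-f_*.$$

Since $\varphi\le f$, inequality (3) gives $V\le\inf P$. In particular $\Gamma\ge0$.

**Proposition 4.1:** *The number $s=U-f(x)$ stays positive, and the following hold:*

(i) *A serious step increases $\Gamma$ by at most $3\nu\eta$, and no other operation increases it. Moreover, $\Gamma\le3\nu$ throughout.*

(ii) *$s\le\Delta\le104\,s$.*

(iii) *A serious step multiplies $\Delta$ by at most $e^{-\eta/105}$.*

**Proof:** (i) Initially, with $\rho=\|z-x^0\|/R$, we have
$$\psi(z)\ge\nu\big(\rho^2/2-\ln(1+\rho)-\ln s\big)\ge-\nu/2-\nu\ln s.$$
Hence $\Gamma\le\nu$ by (4). While $s>0$, we have $P(x)<+\infty$. So METRIC terminates and does not increase $\Gamma$.

Consider Step 3. By the definition of $\tilde g$, the point $z$ still minimizes $\psi+\ell$, with the same value, when $\varphi$ is replaced by $\tilde f$. By strong convexity, the function $\psi^+$ built from $\varphi^+$ and the same $U$ satisfies

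$$(\psi^++\ell)(z')\ge(\psi+\ell)(z)+\frac\nu{2R^2}\|z'-z\|^2\quad\text{for all }z'.\tag{8}$$

Thus Step 3 does not decrease $V$.

Consider now a serious step. Take $P$, $V$ and $\Gamma$ at the return of METRIC, and mark their values after Step 4 with a plus sign. Let $\sigma=U-t>0$. By (7) and $\eta\le1/4$,
$$U-f(y)\ge(1-\tfrac32\eta)s+\eta\sigma\ge(1-\eta)\big((1-\eta)s+\eta\sigma\big).$$
Therefore
$$s^+=(1-\eta)(U-f(y))\ge(1-\eta)^2s^{1-\eta}\sigma^\eta>0.$$
Combine this with Proposition 3.3(iii), the convexity of the squared norm, and $-2\ln(1-\eta)\le\frac52\eta$. We obtain
$$P^+(y)\le(1-\eta)P(x)+\eta V+\tfrac{13}5\nu\eta.$$
Lowering $U$ increases $\psi$, so (8) and Proposition 3.3(ii) give $V^+\ge V-\frac25\nu\eta$. Hence $\Gamma^+\le(1-\eta)\Gamma+3\nu\eta$, which proves (i). In this accounting, a serious step includes its Step 3.

(ii) The inequality $s\le\Delta$ is clear. For $m=(x+x^*)/2$, we have $U-f(m)\ge\Delta/2$. Proposition 2.1(c) then gives
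$$P(x)-3\nu\le V\le P(m)\le P(x)+\nu\ln2+\frac\nu4-\nu\ln\frac\Delta{2s}.$$
Thus $\Delta\le4e^{13/4}s\le104\,s$.

(iii) We have $\Delta-\Delta^+=\eta(U-f(y))\ge\eta s^+\ge\eta\Delta^+/104$. Finally, $\ln(1+\eta/104)\ge\eta/105$. □

**Theorem 4.2:** *Suppose that (A1)–(A3) and (5) hold, and that $\|x^0-x^*\|\le R$. Let $\varepsilon>0$ and $L=\ln(2+R\|g^0\|/\varepsilon)$. Then IPBA calls the oracle only in $\mathcal F^0$, and stops with $f(x)-f_*\le\varepsilon$. It makes $O(\sqrt\nu L)$ barrier calls and*

$$O\Big(\big(MR^{1+\alpha}/\varepsilon\big)^{2/(1+3\alpha)}+\sqrt\nu L\Big)$$

*oracle calls. The implied constants are absolute.*

**Proof:** Strict feasibility follows from Proposition 3.3(i), since $\eta\le h$. At termination, $f(x)-f_*\le\Delta\le104\,s\le\varepsilon$. Whenever the stopping test fails, $\Delta>\varepsilon/104$.

*Barrier calls.* For any portion of the run, let $T$ be the sum of $\eta$ over its serious steps. By Proposition 4.1(i), the other operations in that portion decrease $\Gamma$ by a total of at most

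$$3\nu(1+T).\tag{9}$$

Initially $\Delta\le2R\|g^0\|$, so Proposition 4.1(iii) gives $T=O(L)$ for the whole run. By Proposition 3.2, the number of barrier calls is at most $1+189\sqrt\nu(1+T)=O(\sqrt\nu L)$.

*Length of a round.* Within a round $T\le1$. So (9) is at most $6\nu$, and the round makes at most $378\sqrt\nu$ barrier calls.

Call two consecutive null steps of a round a *quiet pair* if the second makes no barrier call. Let $(z,y)$ and $(z',y')$ be their points. Let $V$ and $V'$ be the potentials at the two returns of METRIC, and let $\ell$ be the affine function at the first return. The objects $x$, $c$ and $U$ are the same in both steps. From $q_c\ge\ell$ and (8),

$$V'=\psi^+(z')+h^{-1}q_c(x+h(z'-x))-\kappa\Phi(x)\ge V+\frac\nu{2R^2}\|z'-z\|^2.$$

So the sum of $\|z'-z\|^2$ over the quiet pairs of a round is at most $12R^2$.

On the other hand, (5) and $\breve f_y\le\varphi^+\le f$ give
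$$f(y')\le(1-\eta)f(x)+\eta\varphi^+(z')+M\eta^{1+\alpha}\|z'-z\|^{1+\alpha}.$$
Since the second step is null,

$$M\eta^\alpha\|z'-z\|^{1+\alpha}>s/2\ge\Delta/208.\tag{10}$$

Suppose that a round with $J\ge3024\sqrt\nu$ ends with a doubling. It has more than $J/2-1\ge J/4$ pairs of consecutive null steps, and at most $378\sqrt\nu\le J/8$ of these pairs are not quiet. Some quiet pair therefore has $\|z'-z\|^2\le96R^2/J$. For that pair, (10) gives
$$J^{(1+3\alpha)/2}\le20000\,MR^{1+\alpha}/\Delta.$$
As $\Delta$ never increases, every round begins with

$$J=O\Big(\sqrt\nu+\big(MR^{1+\alpha}/\Delta\big)^{2/(1+3\alpha)}\Big).\tag{11}$$

*Oracle calls.* A completed round without doubling has $T\ge1/4$, so it multiplies $\Delta$ by at most $e^{-1/420}$. There are $O(L)$ such rounds, and each begins with $\Delta>\varepsilon/104$. The exponent in (11) lies in $[1/2,2]$, so summing a geometric series bounds their total length as claimed.

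The other rounds, including a last incomplete one, have lengths that at least double from one to the next. Their total is at most twice the largest length, which is bounded by (11) with $\Delta>\varepsilon/104$. □

## 5. Two variants

### 5.1. General convex functions in finite dimension

We now drop (5) and assume only that $W=\sup_{\mathcal F}f-f_*$ is finite. The quadratic term of (6) is replaced by the volume of an inscribed ellipsoid. Let $\mathbb B$ be the unit ball of $\mathbb R^{n+1}$, with volume normalized to $1$.

The next lemma is a form of the argument of Tarasov, Khachiyan and Erlikh [7]. We include the proof because we need the position of the centre.

**Lemma 5.1:** *Let $E$ and $E'$ be full-dimensional ellipsoids such that the centre of $E$ is not in $E'$. Then $\operatorname{conv}(E\cup E')$ contains an ellipsoid that is centred at the midpoint of the two centres and has volume at least $(\frac98\operatorname{vol}E\,\operatorname{vol}E')^{1/2}$.*

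**Proof:** By affine invariance, take $E=\mathbb B$ and $E'=a+B\mathbb B$, with $B$ symmetric positive definite. Then $\|B^{-1}a\|>1$. Let $\lambda$ be the least eigenvalue of $B$.

If $\lambda\le1/2$, take $\frac a2+\frac12(I+B)\mathbb B$. Its volume is at least $\frac{1+\lambda}{2\sqrt\lambda}(\det B)^{1/2}\ge(\frac98\det B)^{1/2}$.

Suppose that $\lambda>1/2$. The support function of $\operatorname{conv}(E\cup E')-a/2$ is
$$\chi(p)=\max\{\|p\|-\beta,\ \|Bp\|+\beta\},\qquad\beta=\langle a,p\rangle/2.$$
Hence $\chi\ge0$, and
$$(\chi+\beta)(\chi-\beta)\ge\|p\|\|Bp\|\ge\langle Bp,p\rangle.$$
So the convex hull contains $\frac a2+(B+\frac14aa^\top)^{1/2}\mathbb B$. The squared volume of this ellipsoid is $(1+\frac14\langle B^{-1}a,a\rangle)\det B$, and $\langle B^{-1}a,a\rangle\ge\lambda\|B^{-1}a\|^2>1/2$. □

Let $\varphi$ be the maximum of all linearizations obtained so far, and set $U=f(x)$. With $D$ as in Lemma 2.2, put
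$$Z=\{(z,t):z\in D,\ t\ge\varphi(z)\}.$$
Define

$$\psi(z)=\min\Big\{-\nu\ln(U-t)-\frac\nu{n+1}\ln\det B:\ t<U,\ B\succ0,\ (z,t)+B\mathbb B\subset Z\Big\}.\tag{12}$$

This program is jointly convex in $(z,t,B)$ and has compact sublevel sets. Thus $\psi$ is closed and convex, with bounded domain. It is proper when $x$ is not optimal, as the proof below shows.

**Algorithm IEBA**

**Step 0:** Initialize $x,c,u$ as in Section 3.1, and set $\varphi=\breve f_{x^0}$.

**Step 1:** Obtain $z$ from METRIC, and let $(t,B)$ attain (12). Call the oracle at $y=x+h(z-x)$, and replace $\varphi$ by $\max\{\varphi,\breve f_y\}$.

**Step 2 (Descent test):** If $f(y)\le(1-h)f(x)+ht$, replace $x$ by $y$ (serious step). Otherwise keep $x$ (null step). Go to Step 1.

**Theorem 5.2:** *Suppose that (A1)–(A3) hold and that $0<\varepsilon\le W<\infty$. Let $L=\ln(10\nu W/\varepsilon)$. Then IEBA reaches an iterate with $f(x)-f_*\le\varepsilon$ after at most*

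$$1+189\sqrt\nu L\ \text{ barrier calls}\qquad\text{and}\qquad 2+\big(26(n+1)+20\sqrt\nu\big)L\ \text{ oracle calls}.$$

*All calls are made in $\mathcal F^0$.*

**Proof:** Strict feasibility follows from Proposition 3.3(i). We consider the part of the run in which $U>f_*+\varepsilon$.

*Range of the potential.* By Lemma 2.2, the ellipsoid
$$E_0=\big\{(z,t):\|z-x^0\|_{x^0}^2+(t-f_*-2W)^2/W^2\le1\big\}$$
lies in the epigraph of $f$ over $\mathcal F$. Shrink it towards $(x^*,f_*)$ with ratio $\theta=\varepsilon/(4W)$. The image lies in $Z$, and its centre is $(\theta x^0+(1-\theta)x^*,\,f_*+\varepsilon/2)$. Put $C_0=\Phi(x^0)-\frac\nu{n+1}\ln\operatorname{vol}E_0$. By (3) and Proposition 2.1(c),
$$V\le\inf(\psi+\Phi)\le C_0+\nu\ln(2/\varepsilon)+2\nu\ln(1/\theta).$$
In particular, $\psi$ is proper and METRIC terminates.

Lemma 2.2 also gives $\|g(x^0)\|_{x^0}^*\le W$. So initially $\varphi\ge U-4\nu W$ on $D$. Any ellipsoid admissible in (12) then has $U-t\le4\nu W$, and by central symmetry it lies in $D\times[t-4\nu W,\,t+4\nu W]$. This cylinder is contained in a translate of $6\nu E_0$. By (4),
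$$V_0\ge C_0-\nu\ln(4\nu W)-\nu\ln(6\nu)-\nu/100.$$
Subtracting, we obtain

$$V-V_0\le\nu\ln(768\,\nu^2W^3/\varepsilon^3)+\nu/100\le3\nu L.\tag{13}$$

*Null steps.* By Proposition 3.2, the triple $(z,t,B)$ of Step 1 minimizes
$$\Psi(z',t',B')=\ell(z')-\nu\ln(U-t')-\frac\nu{n+1}\ln\det B'$$
over the admissible triples. At a null step,
$$(1-h)f(x)+ht<f(y)=\breve f_y(y)\le(1-h)f(x)+h\breve f_y(z).$$
So the new cut removes $(z,t)$ from $Z$.

Take any triple that is admissible after the cut, and apply Lemma 5.1 to its ellipsoid and to $(z,t)+B\mathbb B$. The resulting ellipsoid was admissible before the cut. The first two terms of $\Psi$ are convex, so minimality gives
$$\Psi(z,t,B)\le\tfrac12\Psi(z,t,B)+\tfrac12\Psi(z',t',B')-\frac{\nu\ln(9/8)}{2(n+1)}.$$
Hence a null step increases $V$ by at least $\nu\ln(9/8)/(n+1)$.

*Serious steps.* Let $\sigma=U-t$. The new level satisfies $U^+\le U-h\sigma$. For $t'<U^+$, concavity of the logarithm gives
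$$-\nu\ln(U^+-t')\ge-\nu\ln\sigma+\frac\nu\sigma(t'-t)+\nu h.$$
The first two terms on the right form the tangent of $-\nu\ln(U-\cdot)$ at $t$. Substituting this tangent in $\Psi$ does not change the minimum, by the optimality condition. Adding a cut cannot lower the minimum. So $\min(\psi+\ell)$ increases by at least $\nu h$, and by Proposition 3.3(ii) the potential increases by at least $\frac35\nu h=\frac3{20}\sqrt\nu$.

*Counting.* Let $S$, $N_0$ and $N_1$ count the barrier calls of METRIC, the null steps and the serious steps in this part of the run. By (13) and Proposition 3.2,
$$\frac{\sqrt\nu}{63}S+\frac{\nu\ln(9/8)}{n+1}N_0+\frac{3\sqrt\nu}{20}N_1\le3\nu L.$$
Adding the calls at $x^0$ and the final serious step gives the result. □

### 5.2. Stochastic subgradients

Suppose that a call at $y\in\mathcal F^0$ returns only a random vector $\hat g$. Conditionally on the past, we assume that

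$$\mathbb E\hat g\in\partial f(y),\qquad\mathbb E\|\hat g\|^2\le G^2.\tag{14}$$

Let $\|x^0-x^*\|\le R$ and $0<\varepsilon\le GR$. Set

$$\theta=\frac\varepsilon{4GR},\quad L=\ln\frac1\theta,\quad\mu=\frac{\nu L}{R^2},\quad A=\frac{8\nu L}\varepsilon,\quad a=\frac{\mu\varepsilon}{2G^2}.$$

The next algorithm combines METRIC with the double averaging of Nesterov and Shikhman [13].

**Algorithm ISA**

**Step 0:** Initialize $x,c,u$ as in Section 3.1. Set $A_0=\theta A$, $\psi=\frac\mu2\|\cdot-x^0\|^2$ and $k=1$.

**Step 1:** Set $a_k=\min\{a,\,hA_{k-1},\,A-A_{k-1}\}$, $A_k=A_{k-1}+a_k$ and $\eta_k=a_k/A_k$. Obtain $z^k$ from METRIC, and move to $x^k=x^{k-1}+\eta_k(z^k-x^{k-1})$.

**Step 2:** Obtain $\hat g^k$ at $x^k$, and add $a_k\big(f(x^k)+\langle\hat g^k,\cdot-x^k\rangle\big)$ to $\psi$. If $A_k=A$, stop with $N=k$. Otherwise increase $k$ and go to Step 1.

The constant $f(x^k)$ does not affect (1), so it is needed only in the analysis.

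**Theorem 5.3:** *Under (A1)–(A3) and (14), with the parameters above, ISA calls the oracle only in $\mathcal F^0$ and satisfies $\mathbb Ef(x^N)-f_*\le\varepsilon$, where*
$$N\le16G^2R^2/\varepsilon^2+5\sqrt\nu L+1.$$
*Its expected number of barrier calls is at most $1+504\sqrt\nu L$.*

**Proof:** Since $\eta_k\le h$, the iterates are strictly feasible. At most $A/a=16G^2R^2/\varepsilon^2$ iterations have $a_k=a$. At most $L/\ln(1+h)\le5\sqrt\nu L$ have $a_k=hA_{k-1}$. This bounds $N$.

Normalize $f_*=0$, so that $f(x^0)\le GR$. Let $V_k$ be the potential after iteration $k$, and let $S_k$ count the barrier calls of that iteration. Propositions 3.2 and 3.3(ii), together with strong convexity, give

$$V_k\ge V_{k-1}+\frac{\sqrt\nu}{63}S_k+a_k\big(f(x^k)+\langle\hat g^k,z^k-x^k\rangle\big)-\frac{a_k^2}{2\mu}\|\hat g^k\|^2-\frac25\nu\eta_k.$$

We have $a_k(z^k-x^k)=A_{k-1}(x^k-x^{k-1})$. By (14), the expectation of the third term on the right is therefore at least $\mathbb E[A_kf(x^k)-A_{k-1}f(x^{k-1})]$. Moreover, $\sum a_k^2\le aA$ and $\sum\eta_k\le\ln(A/A_0)=L$.

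Evaluating (3) at the deterministic point $\theta x^0+(1-\theta)x^*$ gives
$$\mathbb EV_N\le\tfrac12\mu R^2+A\theta GR+\Phi(x^0)+\nu L.$$
Sum over $k$ and use (4). With $S=\sum_kS_k$, we get

$$A\,\mathbb Ef(x^N)+\frac{\sqrt\nu}{63}\mathbb ES\le2A\theta GR+\frac{aAG^2}{2\mu}+\Big(\frac12+1+\frac25\Big)\nu L+\frac\nu{100}\le A\varepsilon.$$

Both terms on the left are nonnegative, and $A\varepsilon=8\nu L$. □

## 6. Sharpness of the bounds

The leading terms in the oracle counts cannot be improved, even when $\mathcal F$ is completely known. The orders $(MR^{1+\alpha}/\varepsilon)^{2/(1+3\alpha)}$ and $G^2R^2/\varepsilon^2$ are necessary on Euclidean balls of large dimension [3,19]. The order $n\ln(W/\varepsilon)$ is necessary for deterministic methods on the cube [3]. Theorem 5.2 attains this order whenever $\nu\le n^2$ and $\varepsilon\le W/(2\nu)$.

For barrier calls, we prove sharpness within a restricted class. Call a method *short-step* if it has the following two properties:

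- it makes its barrier calls at points $c_0=x^0,c_1,\dots,c_S$ with $\|c_{j+1}-c_j\|_{c_j}\le1/2$;
- its output lies in the convex hull of the ellipsoids $\{y:\|y-c_j\|_{c_j}\le1/2\}$.

Our three algorithms are short-step. The next statement is an instance of the distance argument of Nesterov and Todd [20].

**Proposition 6.1:** *Let $\mathbb V$ have rank $r$ and unit $e$. Take $\mathcal F=\mathcal K\cap(e-\mathcal K)$, $\Phi(x)=-\ln\det x-\ln\det(e-x)$, $\nu=2r$, $x^0=e/2$ and $f(x)=\operatorname{tr}(x)/r$. A short-step method that reaches accuracy $\varepsilon$ has $S\ge\frac12\sqrt\nu\ln(1/(8\varepsilon))$.*

**Proof:** Since $f$ is linear and $f_*=0$, there are $j$ and $y$ with $\|y-c_j\|_{c_j}\le1/2$ and $f(y)\le\varepsilon$. Then $2y-c_j\in\mathcal F$, so $f(c_j)\le2\varepsilon$. The arithmetic–geometric mean inequality gives $\Phi(c_j)\ge r\ln(1/(2\varepsilon))$, whereas $\Phi(x^0)=r\ln4$. By Proposition 2.1(b), each step increases $\Phi$ by at most $\frac12\sqrt\nu+\ln2-\frac12\le\sqrt\nu$. □

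In the trace norm, this example admits $R\|g^0\|=1/2$. Theorem 4.2 therefore matches the lower bound up to an absolute constant for $\varepsilon\le1/16$.

## 7. Concluding remarks

We have shown that a nonsmooth convex objective can be minimized over a compact symmetric cone constraint with the order of barrier calls that path following uses for a linear objective. The number of subgradients keeps its black-box order, up to an additive term $O(\sqrt\nu L)$ and, in Theorem 5.2, a factor $\nu$ inside the logarithm. Only self-concordance is used, so barriers with smaller parameters, such as that of Lee and Sidford [21] for polytopes, can be substituted directly.

The results concern the algorithms introduced here and give no rate for the original method of [1]. We have not analysed inexact subproblems or the arithmetic cost of (12). The constants are not optimized, and the methods have not been tested numerically.

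## References

[1] Alvarez F, López J. Interior proximal bundle algorithm with variable metric for nonsmooth convex symmetric cone programming. Optimization. 2016;65:1757–1779.

[2] Nesterov Y, Nemirovskii A. Interior-point polynomial algorithms in convex programming. Philadelphia: SIAM; 1994.

[3] Nemirovsky AS, Yudin DB. Problem complexity and method efficiency in optimization. New York: Wiley; 1983.

[4] Díaz M, Grimmer B. Optimal convergence rates for the proximal bundle method. arXiv:2105.07874.

[5] Tran-Dinh Q, Kyrillidis A, Cevher V. An inexact proximal path-following algorithm for constrained convex minimization. SIAM J. Optim. 2014;24:1718–1745.

[6] Tran-Dinh Q, Kyrillidis A, Cevher V. A single-phase, proximal path-following framework. arXiv:1603.01681.

[7] Tarasov SP, Khachiyan LG, Erlikh II. The method of inscribed ellipsoids. Soviet Math. Dokl. 1988;37:226–230.

[8] Nesterov Y. Barrier subgradient method. Math. Program. 2011;127:31–56.

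[9] De Marchi A, Malitsky Y, Taylor AB. Mirror descent algorithms with logarithmic barriers. arXiv:2608.22834.

[10] Thekumparampil KK, Jain P, Netrapalli P, Oh S. Projection efficient subgradient method and optimal nonsmooth Frank–Wolfe method. NeurIPS; 2020.

[11] Gatmiry K, Mhammedi Z. Projection-free online convex optimization via efficient Newton iterations. NeurIPS; 2023.

[12] Dong S, Jiang H, Lee YT, Padmanabhan S, Ye G. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. NeurIPS; 2022.

[13] Nesterov Y, Shikhman V. Quasi-monotone subgradient methods for nonsmooth convex minimization. J. Optim. Theory Appl. 2015;165:917–940.

[14] Doikov N, Nesterov Y. Contracting proximal methods for smooth convex optimization. SIAM J. Optim. 2020;30:3146–3169.

[15] Renegar J. A polynomial-time algorithm, based on Newton's method, for linear programming. Math. Program. 1988;40:59–93.

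[16] Lan G. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. Math. Program. 2015;149:1–45.

[17] Faybusovich L. Euclidean Jordan algebras and interior-point algorithms. Positivity. 1997;1:331–357.

[18] Nesterov Y. Introductory lectures on convex optimization. Boston: Kluwer; 2004.

[19] Guzmán C, Nemirovski A. On lower complexity bounds for large-scale smooth convex optimization. J. Complexity. 2015;31:1–14.

[20] Nesterov Y, Todd MJ. On the Riemannian geometry defined by self-concordant barriers and interior-point methods. Found. Comput. Math. 2002;2:333–361.

[21] Lee YT, Sidford A. Solving linear programs with $\widetilde O(\sqrt{\mathrm{rank}})$ linear system solves. arXiv:1910.08033.
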